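# A Short Contraction Proof of the BIT-FL Training Accuracy Bound, With Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

***Abstract*—The training accuracy theorem of BIT-FL, a federated learning framework of Ying et al., asserts an excess empirical risk of $\mathcal O(n_{\min}^{-3/2}\ln n_{\min}+n^{-1}\ln n)$ for Lipschitz, $L$-smooth losses and a $\varphi$-strongly convex regularized risk. Here $n$ is the total number of samples and $n_{\min}$ is the smallest number held by a worker. We show that the statement is false as printed if its constants are independent of the sample sizes. We then give a short proof of the bound under three further conditions: the samples are independent and identically distributed, $n/n_{\min}$ is bounded, and $\varphi<L$. None of the three can simply be deleted. The bound holds with probability at least $1-1/n$ over the data, for every rule of selecting honest trainers, and with the exponent $3/2$ improved to $2$. The proof rests on one contraction inequality. For convex losses, $\varphi<L$, and trainer sets drawn independently from a fixed law, the same inequality determines exactly when the printed bound holds.**

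***Index Terms*—Federated learning, excess empirical risk, client selection, contraction, gradient perturbation.**

## I. Introduction

BIT-FL [1] trains a model on a blockchain. An auction recruits workers, trainers perturb their gradients with Gaussian noise, and validators decide which gradients are aggregated. We take its main theorem to be the training accuracy theorem [1, Theorem 3], which supplies the rate announced in its abstract.

Suppose that $q$ honest trainers are selected per round and that the privacy parameters are $(\epsilon,\delta)$. Put $N=\epsilon qn_{\min}$. The theorem asserts that the excess risk $\Delta=\mathbb E[F(\theta^T)-F^*]$ of the last iterate satisfies

$$0\le\Delta\le c_1\frac{\ln(1/\delta)\ln N}{N^2}+c_2\frac{\ln(1/\delta)\ln N}{N^{3/2}}+c_3\frac{\ln n}{n}.\tag{1}$$

### A. Motivation

The apparent difficulty in (1) is the selection of trainers. The auction is not uniform, so the aggregated gradient is biased. The validators inspect the noisy gradients before choosing among them, so even the aggregated noise need not be centered.

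Both problems can be bypassed. For convex losses and $\varphi<L$, the gradient step of *every* set of trainers is a contraction. It therefore suffices to measure how far such a step moves a single point, the empirical minimizer. That point does not depend on which worker holds which sample, so symmetry bounds its displacement.

This view also exposes a gap in the statement of [1, Theorem 3]: none of its hypotheses makes the displacement small. **We do not prove the theorem exactly as printed, because it is false.** We prove it with corrected hypotheses and show why each is there.

### B. Contributions

All accuracy results use the Lipschitz, smoothness and strong convexity assumptions of [1], with the parameters fixed in Section IV.

- *Short Proof:* For $\varphi<L$, independent and identically distributed (i.i.d.) samples and bounded $n/n_{\min}$, we prove (1) with $c_2=0$, with probability at least $1-1/n$ over the data (Theorem 2). On average over the data, $\ln n/n$ improves to $1/n$. The averaged bound is proved from first principles. The other also uses Hoeffding's inequality.
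- *Exact Range:* Take $\varphi<L$, convex losses, arbitrary data, and i.i.d. trainer sets independent of the noise. In this setting our upper bound yields (1) on every family of instances for which (1) is true (Theorem 3).
- *Counterexamples:* Deleting any one of the three added conditions makes (1) false (Proposition 1).

The added conditions are close to the setting that Ying et al. describe outside their theorem. They take the data to be i.i.d. in [1, Section VII-D], and their experiments use $L=1$, $\varphi=0.0005$ and 100 datasets whose sizes differ by a factor of at most ten.

### C. Organization

Section II credits earlier work. Sections III and IV fix the notation and the model. Section V contains the proof, its limits, and a brief treatment of the consensus claim of [1]. Section VI concludes. The appendices prove the converse and the counterexamples, and the main proof does not depend on them.

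## II. Related Works

*Private Gradient Descent:* Wang et al. [2] analyzed centralized gradient descent with Gaussian noise, step $1/L$ and logarithmically many rounds. Kang et al. [3] studied aggregation weighted by dataset size. The proof offered for (1) in [1] is in an online supplement that was not available to us, so we make no line-by-line comparison with it. We know of no other proof of (1) and of no earlier counterexample.

*Inexact and Biased Gradients:* The closest argument to ours is that of Schmidt et al. [4, Proposition 3], who accumulate gradient errors through a contraction. Theorem 1 is a mean-square version of that argument. Lemma 1 is the classical co-coercivity calculation [5, Theorem 2.1.5]. Measuring the gradient noise only at the optimum is familiar from Needell et al. [6], and Mishchenko et al. [7] combine this with sampling without replacement, as Lemma 2 does. Error floors caused by bias appear in Cho et al. [8], Ajalloeian and Stich [9], and Morishita [10]. The coupling in Appendix A is standard for iterated random functions [11].

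None of these tools is new. Our contribution is to combine them into a short proof of the corrected theorem and to locate where the printed one fails.

## III. Preliminaries

### A. Federated Learning

Samples $z_1,\dots,z_n$ are divided among $m$ workers. Worker $i$ holds the samples indexed by a fixed block $I_i$ of size $n_i\ge n_{\min}$. For a nonempty set $S$ of workers, put $n_S=\sum_{i\in S}n_i$ and

$$F_i(\theta)=\frac1{n_i}\sum_{j\in I_i}f(\theta,z_j)+\frac\varphi2\|\theta\|^2,\qquad F_S=\sum_{i\in S}\frac{n_i}{n_S}F_i .$$

The empirical risk is $F=F_{\{1,\dots,m\}}$, with minimizer $\theta^*$ and minimum $F^*$. Since BIT-FL has no projection step, $\theta$ ranges over $\mathbb R^d$. The following assumptions of [1] are in force throughout. When the data are random, they hold almost surely.

**Assumption 1 ($G$-Lipschitz).** Each $f(\cdot,z)$ is $G$-Lipschitz.

**Assumption 2 ($L$-Smooth).** Each $\ell=f(\cdot,z)$ is differentiable and satisfies $\ell(\theta')\le\ell(\theta)+\langle\nabla\ell(\theta),\theta'-\theta\rangle+\frac L2\|\theta'-\theta\|^2$ for all $\theta,\theta'$.

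**Assumption 3 ($\varphi$-Strongly Convex).** The function $F-\frac\varphi2\|\cdot\|^2$ is convex, where $\varphi>0$.

Since $\nabla F(\theta^*)=0$, these give

$$\|\theta^*\|\le\frac G\varphi,\qquad \frac\varphi2\|\theta-\theta^*\|^2\le F(\theta)-F^*\le\frac{L+\varphi}2\|\theta-\theta^*\|^2.\tag{2}$$

### B. Sampling Without Replacement

We cite one result, Hoeffding's inequality [12, Theorems 2 and 4]. Draw $k$ entries uniformly without replacement from a finite list of numbers lying in an interval of length $A$. For $s>0$, the probability that their mean exceeds the mean of the list by at least $s$ is at most $\exp(-2ks^2/A^2)$.

## IV. System Model and Threat Model

### A. System Overview

Training starts at a fixed $\theta^0$. In round $t$, a set $S_t$ of $q$ honest trainers is selected, and

$$\theta^t=\theta^{t-1}-\frac1L\big(\nabla F_{S_t}(\theta^{t-1})+Z_t\big),\qquad Z_t=\sum_{i\in S_t}\frac{n_i}{n_{S_t}}Z_i^t.\tag{3}$$

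The $Z_i^t\sim\mathcal N(0,\sigma^2I_d)$ are independent of one another and of the data. For $\epsilon,\delta\in(0,1)$, the parameters of [1, Theorem 3], with $T$ rounded up, are

$$\Lambda=\frac{N^2}{dG^2\ln(1/\delta)},\qquad T=\lceil c_4\ln\Lambda\rceil,\qquad d\sigma^2=\frac{cT}\Lambda.\tag{4}$$

We assume $\Lambda>1$ and $N\ge2$, so that $T$ and all terms of (1) are positive. When $\varphi<L$, write

$$\rho=\max\Big\{\frac\varphi L,\,1-\frac\varphi L\Big\}<1,\qquad\mu=L(1-\rho),\qquad B=\|\theta^0\|+\frac G\varphi .$$

The constant $c_4$ is unspecified in [1]. In Theorems 1–3 we take any $c_4\ge1/(2\ln(1/\rho))$, which ensures $\rho^{2T}\le1/\Lambda$.

### B. Threat Model

The sets $S_t$ may be chosen by an adversary who sees all data and all noise. This includes any combination of auction and validation that delivers $q$ honest trainers per round.

Call the selection *oblivious* if $(S_t)$ is independent of the data and the noise. Put $\gamma=1$ for oblivious selection and $\gamma=m$ otherwise. Then

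$$\mathbb E\|Z_t\|^2\le\gamma d\sigma^2.\tag{5}$$

Indeed, $\|Z_t\|^2\le\sum_{i\in S_t}(n_i/n_{S_t})\|Z_i^t\|^2$. In the oblivious case, condition on $S_t$. In general, bound the right side by $\sum_{i=1}^m\|Z_i^t\|^2$.

### C. Design Objectives

We seek (1) as a rate. Its constants may depend on $L,\varphi,G,d,\delta,c,c_4,\theta^0$, but not on the data or the sample sizes. Any further dependence will be stated. By (4), $T=\mathcal O(\ln N)$, so

$$\frac1\Lambda\le\frac T\Lambda=\mathcal O\Big(\frac{\ln(1/\delta)\ln N}{N^2}\Big).\tag{6}$$

We take the noise level as given and make no claim about privacy.

## V. Theoretical Analysis

We first bound the risk by the error due to selection (Theorem 1), and then bound that error (Theorem 2). Theorem 3 and Proposition 1 show what cannot be improved.

### A. Analysis of Training Procedure

**Lemma 1.** Let $\varphi<L$, let $\ell$ be convex and $L$-smooth, and let $h=\ell+\frac\varphi2\|\cdot\|^2$. Then $\theta\mapsto\theta-\nabla h(\theta)/L$ is $\rho$-Lipschitz.

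*Proof.* Put $u=\theta-\theta'$ and $w=(\nabla\ell(\theta)-\nabla\ell(\theta'))/L$. Convexity and smoothness give

$$\ell(\theta')+\langle\nabla\ell(\theta'),u-w\rangle\le\ell(\theta-w)\le\ell(\theta)-\langle\nabla\ell(\theta),w\rangle+\tfrac L2\|w\|^2.$$

Adding the same inequality with $\theta$ and $\theta'$ exchanged yields $\langle w,u-w\rangle\ge0$, that is, $\|w-u/2\|\le\|u\|/2$. The images of $\theta$ and $\theta'$ differ by $(\frac12-\frac\varphi L)u-(w-\frac u2)$. The norm of this vector is at most $(|\frac12-\frac\varphi L|+\frac12)\|u\|=\rho\|u\|$. □

Define the *selection error* by

$$b_t=\begin{cases}\nabla F_{S_t}(\theta^*)&\text{if every }f(\cdot,z_j)\text{ is convex},\\ \nabla F_{S_t}(\theta^{t-1})-\nabla F(\theta^{t-1})&\text{otherwise},\end{cases}$$

and put $\zeta^2=\max_{1\le t\le T}\mathbb E\|b_t\|^2$.

**Theorem 1 (Arbitrary Data).** Let $\varphi<L$. For fixed or random data and every selection rule,

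$$0\le\Delta\le3L\Big(\frac{B^2}\Lambda+\frac{\gamma cT}{\mu^2\Lambda}+\frac{\zeta^2}{\mu^2}\Big).\tag{7}$$

*Proof.* Apply Lemma 1 to the points $\theta^{t-1}$ and $\theta^*$, with $h=F_{S_t}$ if the losses are convex and $h=F$ otherwise. By (3), both cases read

$$\Big\|\theta^t-\theta^*+\frac{b_t+Z_t}L\Big\|\le\rho\,\|\theta^{t-1}-\theta^*\|.\tag{8}$$

Let $a_t=(\mathbb E\|\theta^t-\theta^*\|^2)^{1/2}$. The triangle inequality in mean square and (5) give $a_t\le\rho a_{t-1}+(\sigma\sqrt{\gamma d}+\zeta)/L$. Since $a_0\le B$,

$$a_T\le\rho^TB+\frac{\sigma\sqrt{\gamma d}}\mu+\frac\zeta\mu .$$

By (2), $0\le\Delta\le La_T^2$. Now use $(x+y+z)^2\le3(x^2+y^2+z^2)$, the bound $\rho^{2T}\le1/\Lambda$, and (4). □

**Lemma 2.** If the samples are i.i.d., then almost surely every $f(\cdot,z_j)$ is convex. Moreover, $\mathbb E\|\nabla F_S(\theta^*)\|^2\le G^2/n_S$ for each fixed nonempty $S$.

*Proof.* Suppose that $f(\cdot,z_1)$ violates midpoint convexity at some fixed pair of rational points with positive probability. Then with positive probability all $n$ losses violate it there, and so does their average. This contradicts Assumption 3. There are countably many such pairs, so continuity gives convexity almost surely.

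The vectors $u_j=\nabla f(\theta^*,z_j)+\varphi\theta^*$ sum to zero. They are thus obtained by centering vectors of norm at most $G$, so $\sum_j\|u_j\|^2\le nG^2$. They are exchangeable, because $\theta^*$ is a symmetric function of the samples. Hence $\mathbb E\|u_j\|^2\le G^2$, and $\mathbb E\langle u_j,\sum_ku_k\rangle=0$ forces $\mathbb E\langle u_j,u_k\rangle\le0$ for $j\ne k$. Since $\nabla F_S(\theta^*)$ is the mean of $n_S$ of the $u_j$, expanding its squared norm finishes the proof. □

**Theorem 2 (Training Accuracy).** Let $\varphi<L$ and let the samples be i.i.d. The following hold for every selection rule.

(a) With the expectation taken over the data as well,

$$0\le\Delta\le3L\Big(\frac{B^2}\Lambda+\frac{\gamma cT}{\mu^2\Lambda}+\frac{\gamma G^2}{\mu^2qn_{\min}}\Big).$$

(b) With probability at least $1-1/n$ over the data, and the expectation taken over selection and noise only, (7) holds with $\zeta^2\le2dG^2\ln(2dmn)/n_{\min}$.

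If also $n\le\beta n_{\min}$, then (1) holds in both senses with $c_2=0$, and with $c_1,c_3$ depending additionally on $\beta$. In sense (a), $\ln n/n$ can be replaced by $1/n$.

*Proof.* By Lemma 2, $b_t=\nabla F_{S_t}(\theta^*)$ almost surely.

(a) By Theorem 1, it suffices to show $\mathbb E\|b_t\|^2\le\gamma G^2/(qn_{\min})$. For oblivious selection, condition on $S_t$ and apply Lemma 2. In general, apply Lemma 2 to each term on the right of

$$\|b_t\|^2\le\sum_{i\in S_t}\frac{n_i}{n_{S_t}}\|\nabla F_i(\theta^*)\|^2\le\frac1{qn_{\min}}\sum_{i=1}^mn_i\|\nabla F_i(\theta^*)\|^2.\tag{9}$$

(b) Given the unordered sample, $\nabla F_i(\theta^*)$ is the mean of $n_i$ draws without replacement from the $u_j$. Each coordinate of this list has mean zero and lies in an interval of length $2G$. Put $s^2=2G^2\ln(2dmn)/n_{\min}$. By Hoeffding's inequality, a given coordinate of a given $\nabla F_i(\theta^*)$ exceeds $s$ in absolute value with probability at most $1/(dmn)$. With probability at least $1-1/n$ none of these $dm$ events occurs, and then the first inequality in (9) gives $\|b_t\|^2\le ds^2$ for all $t$. Apply Theorem 1 with the data fixed.

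The last assertions follow from (6), since $1/n_{\min}\le\beta/n$ and $\gamma\le m\le\beta$. □

*Remark 1.* This completes the proof of the corrected theorem. It never uses the selection probabilities, the law of the aggregated noise, or a concentration bound uniform in $\theta$. Beyond exchangeability, independence served only to make the losses convex. Theorem 2 therefore also covers a fixed dataset with convex losses that is split uniformly at random. If $q=m$, then $b_t=0$, and Theorem 1 gives (1) for arbitrary data.

### B. Analysis of the Hypotheses

Read in the other direction, (8) shows that the selection error belongs in the bound.

**Theorem 3 (Converse).** Let $\varphi<L$ and fix data with convex losses. Let the $S_t$ be i.i.d., with any law, and independent of the noise. Then

$$\zeta^2\le\frac{24L^2}\varphi\,\Delta+\frac{3(\varphi^2B^2+4cT)}\Lambda .$$

Consequently, (1) holds on a family of such instances if and only if $\zeta^2$ satisfies a bound of the same form, in which case (1) follows from Theorem 1.

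*Proof.* See Appendix A. □

**Proposition 1.** Fix any $\epsilon,\delta\in(0,1)$ and $c,c_4>0$. In each case below there is a family of instances of (3)–(4), with $m=2$ and $q=d=G=L=1$, that satisfies Assumptions 1–3 and violates (1) for every choice of $c_1,c_2,c_3$.

(a) $\varphi<L$ and $n=2n_{\min}$, but the workers' data differ in distribution.

(b) $\varphi<L$ and the samples are i.i.d., but $n/n_{\min}$ is unbounded.

(c) The samples are i.i.d. and $n=2n_{\min}$, but $\varphi=L$.

*Proof.* See Appendix B. □

*Remark 2.* The failure is not peculiar to two workers. Take any instance of Theorem 3 with $\zeta>0$ and repeat every sample $k$ times. Then $\zeta$ is unchanged, so $\Delta$ stays bounded away from zero as $k\to\infty$, while the right side of (1) tends to zero.

### C. Analysis of Validation Procedure

The other headline claim of [1], its Theorem 4, says that validation is always correct when a fraction $R<1/2$ of the validators is malicious. There are $H$ random shards of size $\varsigma$, and one more shard votes in each loop. At loop $l$, a value is accepted if its share of the votes exceeds $R+z\sqrt{R(1-R)/(\varsigma l)}$, where $z$ is the standard Gaussian quantile of order $1-10^{-b}/H$.

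This claim also needs a correction. For $H=\varsigma=10$, $R=0.1$ and $b=6$, we have $5<z<5.25$, so the first threshold lies between $0.5$ and $0.6$. Six malicious members of the first shard can then impose a wrong decision with an authentic tally. The shard has six such members with probability $\binom{10}6\binom{90}4/\binom{100}{10}>3\cdot10^{-5}$, which exceeds even $10^{-b}$.

A different threshold gives a probabilistic guarantee. We assume here, and do not prove, that the underlying protocol provides a common tally.

**Proposition 2.** Let $\bar\alpha=RH\varsigma$ malicious validators, with $R<1/2$, be fixed before the shards are drawn uniformly. Suppose that honest validators vote correctly, and that a common tally records every honest vote cast and at most one vote per validator. For $b>0$, accept a value at the first loop $l$ in which it has more than

$$\min\Big\{\bar\alpha,\ R\varsigma l+\sqrt{\tfrac12\varsigma l\ln(10^bH)}\Big\}$$

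votes. Then a decision is reached by loop $H$, and it is correct with probability at least $1-10^{-b}$.

*Proof.* The number of malicious validators in the first $l$ shards never exceeds $\bar\alpha$. By Hoeffding's inequality, it exceeds the second entry of the minimum with probability at most $10^{-b}/H$. Summing over $l$ bounds the probability that the wrong value ever qualifies. At loop $H$, the correct value has at least $H\varsigma-\bar\alpha>\bar\alpha$ votes. □

## VI. Conclusion

The training accuracy theorem of BIT-FL does not hold under its printed hypotheses. For i.i.d. samples, bounded $n/n_{\min}$ and $\varphi<L$, it holds without its middle term, both on average and with high probability over the data, however the honest trainers are selected. The proof consists of the contraction inequality (8) and an estimate of the local gradients at the empirical minimizer.

## Appendix A: Proof of Theorem 3

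Here $\gamma=1$, and $\mathbb E\|b_t\|^2=\zeta^2$ for every $t$. Inequality (8) at $t=T$ gives

$$\zeta\le La_T+L\rho\,a_{T-1}+\sigma\sqrt d .$$

Let $\tilde\theta$ be obtained from $\theta^0$ by applying only rounds $2,\dots,T$, with the same sets and noise. The rounds are i.i.d., so $\tilde\theta$ has the law of $\theta^{T-1}$. By Lemma 1,

$$\|\theta^T-\tilde\theta\|\le\rho^{T-1}\|\theta^1-\theta^0\|\le\rho^{T-1}\,\frac{\varphi B+\|Z_1\|}L .$$

Hence $a_{T-1}\le a_T+\rho^{T-1}(\varphi B+\sigma\sqrt d)/L$, and so

$$\zeta\le2La_T+\frac{\varphi B}{\sqrt\Lambda}+2\sigma\sqrt d .$$

Square this, and use (4) and the bound $a_T^2\le2\Delta/\varphi$ from (2). This gives the stated inequality. Together with (7), it shows that $\Delta+T/\Lambda$ and $\zeta^2+T/\Lambda$ agree up to constant factors. The equivalence follows from (6). □

## Appendix B: Proof of Proposition 1

Take $\theta^0=1$ and $n_{\min}=k\to\infty$. By (4), $T=\mathcal O(\ln k)$ and $\sigma^2=\mathcal O(k^{-2}\ln k)$. The right side of (1) tends to zero.

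In (a) and (b), let $f(\theta,z)=-z\theta$ with $z\in\{-1,1\}$, and let $\varphi=3/4$. Assumptions 1–3 hold, and $F(\theta)-F^*=\frac38(\theta-\theta^*)^2$. If worker $i$, with sample mean $\bar z_i$, is selected, then

$$\theta^t=\tfrac14\theta^{t-1}+\bar z_i-Z_i^t.$$

(a) Give one worker $k$ copies of $1$ and the other $k$ copies of $-1$. Then $\theta^*=0$. By Chebyshev's inequality, all $|Z_i^t|\le1/4$ with probability at least $1-32T\sigma^2$, which tends to one. On this event, induction gives $1/4\le|\theta^t|\le2$ for every $t$. Thus $\liminf\Delta\ge3/128$ for every selection rule. The induction remains valid if the validators reject some updates and leave the model unchanged.

(b) Let the samples be independent uniform signs, with $n_1=k$ and $n_2=k^2$. Select a worker by an independent fair coin in each round. Given everything except the last coin, $\theta^T$ takes two equally likely values that differ by $\bar z_1-\bar z_2-Z_1^T+Z_2^T$. Their mean squared distance to $\theta^*$ is at least a quarter of the square of this difference. Averaging over the noise gives, for each dataset,

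$$\Delta\ge\tfrac3{32}(\bar z_1-\bar z_2)^2.$$

The right side of (1) is $\mathcal O(k^{-3/2}\ln k)$, whereas the average of $\Delta$ over the data is at least $3/(32k)$. Moreover, $\sqrt k(\bar z_1-\bar z_2)$ converges in law to a standard Gaussian. So (1) fails both on average and with probability tending to one.

(c) Give both workers $k$ copies of the same sample. Let $\varphi=1$, and let the loss be the Huber function, with $f'(\theta)=\max\{-1,\min\{1,\theta\}\}$. Assumptions 1–3 hold, $\theta^*=0$, and $\theta^t=-f'(\theta^{t-1})-Z_t$. Hence $|\theta^t|\ge\min\{1,|\theta^{t-1}|\}-|Z_t|$, and so $|\theta^T|\ge1-\sum_t|Z_t|$. Since $\mathbb E\sum_t|Z_t|\le2T\sigma\to0$, (2) gives $\liminf\Delta\ge1/2$. □
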